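# Soft ranks in high dimension: exact minimax risk and a capacity formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The soft rank of Masud, Werenski, Murphy and Aeron is the entropic transport map from a distribution to the uniform measure on a cube. It was introduced to avoid the curse of dimensionality. For data in $[-1,1]^d$, however, its known error bounds are informative only when the regularization $\varepsilon$ is at least of order $d/\log n$. We determine how far this can be improved. For $1\ll\varepsilon\ll\sqrt d$, the minimax squared error from $n$ samples is
$$\frac1{576}\Big(\frac{\sqrt d}{\varepsilon}-\sqrt{24\log n}\Big)_+^2+o\Big(\frac d{\varepsilon^2}\Big).$$
It is attained by regularizing more than the target does and adding a linear correction. The uncorrected plug-in rule loses a factor of at least four. For all $\varepsilon\ll\sqrt d$ bounded away from zero, the sample complexity is $\exp((1+o(1))\,d\,\mathcal C(\varepsilon))$, where $\mathcal C$ is the value of a one-dimensional variational problem. The same threshold governs estimation of the soft rank energy and of the soft rank maximum mean discrepancy. The lower bounds hold for all estimators and come from hiding a random codebook inside a product distribution.

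## 1 Introduction

On the real line, ranks can be estimated at the parametric rate whatever the distribution. In $\mathbb R^d$, ranks are defined by optimal transport to a reference measure such as the uniform measure on a cube [2, 3], and their estimation deteriorates quickly with $d$.

Masud, Werenski, Murphy and Aeron [1] replaced the transport map by its entropic version, the *soft rank*. From it they built two statistics, the soft rank energy (sRE) and the soft rank maximum mean discrepancy (sRMMD). They proved that the squared errors of the sample versions decay like $n^{-1/2}$ in every dimension, and their experiments led them to suggest taking $\varepsilon$ proportional to $d$.

A dimension-free exponent does not say how many samples are needed, because the constant in front of it can be exponentially large in $d$. This paper finds the true requirement. Its contributions are as follows.

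- **(C1)** We compute the minimax risk of the soft rank map with its exact constant for $1\ll\varepsilon\ll\sqrt d$, and give an estimator that attains it (Theorem 1). The critical regularization is $\sqrt{d/(24\log n)}$.
- **(C2)** We show that the largest mutual information of an entropic plan onto the cube is exactly $d\,\mathcal C(\varepsilon)$, for a one-dimensional capacity $\mathcal C$ (Proposition 1). This number is a sharp threshold for $\log n$, also when $\varepsilon$ is fixed (Theorem 2). Below it, no estimator improves on a constant map by more than a constant factor.
- **(C3)** We prove that sRE and sRMMD have the same threshold, although each is a single number (Theorem 3).
- **(C4)** We show that the estimators of [1] reach the threshold whenever $d\,\mathcal C(\varepsilon)\gg\log d$.

**Paper outline:** Section 2 recalls soft ranks and the existing bounds. Section 3 defines the capacity and the new estimator. Section 4 states the theorems, and Section 5 draws two consequences. All proofs are in the supplement.

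**Notation:** Superscripts denote the entries of a vector, $\|\cdot\|$ is the Euclidean norm, and $P^n$ is the empirical measure of $n$ independent draws from $P$. We center the reference cube at the origin. This shifts all soft ranks by one vector and changes neither errors nor statistics. Constants $c,C>0$ may change from line to line and never depend on $d$ or $n$.

| Symbol | Meaning |
|---|---|
| $\mathcal P_d$ | Probability measures on $[-1,1]^d$ |
| $Q=q^{\otimes d}$ | Uniform measure on $[-\frac12,\frac12]^d$ |
| $\mathtt R^P_\varepsilon$ | Soft rank map of $P$ |
| $I_\varepsilon(P)$ | Mutual information of the entropic plan from $P$ to $Q$ |
| $L$ | $\sqrt d/\varepsilon$ |
| $K$ | $d\,\mathcal C(\varepsilon)$ |
| $\mathfrak M$ | Minimax risk of the soft rank map |

## 2 Background on Entropic Transport and Soft Ranks

### 2.1 Entropic Optimal Transport

Let $P\in\mathcal P_d$ and let $Q'$ be a probability measure on the reference cube. For a coupling $\nu\in\Pi(P,Q')$ write $\Lambda(\nu)=\int\langle x,y\rangle d\nu$ and $I(\nu)=\mathrm{KL}(\nu\|P\otimes Q')$. Entropic transport with cost $\frac12\|x-y\|^2$ is equivalent to
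$$F_\varepsilon(P,Q')=\max_{\nu\in\Pi(P,Q')}\{\Lambda(\nu)-\varepsilon I(\nu)\}.$$
The maximizer $\pi$ is unique. It is the only coupling whose density with respect to $P\otimes Q'$ has the form
$$\gamma(x,y)=\exp\big((\langle x,y\rangle-\phi(x)-\psi(y))/\varepsilon\big),\tag{1}$$
and $F_\varepsilon(P,Q')=\int\phi\,dP+\int\psi\,dQ'$ [12, Theorem 4.2].

We extend the potentials so that $\int\gamma(x,\cdot)dQ'=\int\gamma(\cdot,y)dP=1$ for all $x,y$. They are then smooth and convex, $\nabla\psi$ takes values in $[-1,1]^d$, and $\nabla\phi(x)$ is the mean of $\pi_x=\gamma(x,\cdot)Q'$.

We use four standard facts. First, $Q$ is the image of the standard Gaussian under a $0.4$-Lipschitz map. Talagrand's inequality [13] and the Gaussian Poincaré inequality therefore give
$$W_1(Q',Q)^2\le \mathrm{KL}(Q'\|Q),\qquad \mathrm{Var}_Q(h)\le\int\|\nabla h\|^2dQ.\tag{2}$$
Second, passing the second coordinate of a coupling through a $W_1$-optimal kernel does not increase $I$ and changes $\Lambda$ by at most $\sqrt d\,W_1$, as in [14]. Hence
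$$|F_\varepsilon(P,Q')-F_\varepsilon(P,Q)|\le\sqrt{d\,\mathrm{KL}(Q'\|Q)}.\tag{3}$$
Third, if $\nu_0$ is a product measure on the reference cube, Hoeffding's lemma and the variational formula for entropy [15] give
$$\Big\|\int y\,d(\nu_1-\nu_0)\Big\|^2\le\tfrac12\mathrm{KL}(\nu_1\|\nu_0).\tag{4}$$
Fourth, if $\nu\in\Pi(P,Q')$ has conditional laws $\nu_x$, then for every probability measure $Q''$,
$$\int\mathrm{KL}(\nu_x\|Q'')\,dP=I(\nu)+\mathrm{KL}(Q'\|Q'').\tag{5}$$

### 2.2 Soft Ranks and Their Statistics

**Definition 1** ([1]). The *soft rank map* $\mathtt R^P_\varepsilon$ is $\nabla\phi$ for the pair $(P,Q)$. The *sample soft rank map* $\mathtt R^n_\varepsilon$ is $\nabla\phi$ for the pair $(P^n,Q^n)$, with the two samples independent.

Fix $\lambda\in(0,1)$ and let $\mathtt R$ be the soft rank map of $P_\lambda=\lambda P_X+(1-\lambda)P_Y$. We treat the two statistics of [1] together by setting
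$$D_g(P_X,P_Y)=\iint g\big(\|\mathtt R(x)-\mathtt R(x')\|/L\big)\,d(P_X-P_Y)(x)\,d(P_X-P_Y)(x').$$
For $g(u)=-u$ this is $\mathtt{sRE}^2/L$. For $g(u)=e^{-u^2/2}$ it is $\mathtt{sRMMD}^2$ with the Gaussian kernel of bandwidth $L$. As (6) below shows, $L$ is the scale of the soft ranks.

### 2.3 Dependence of Existing Bounds on the Dimension

For $P\in\mathcal P_d$, the $n^{-1/2}$ bound of [1, Theorem 2] carries a constant that is exponential in $d/\varepsilon$. The same is true of the $n^{-1}$ bound of Rigollet and Stromme [4] and of the bound for sRE in [8]. Stromme [5] replaces this constant by a covering number at a scale of order $\varepsilon/\sqrt d$, which in the worst case is exponential in $d$ unless $\varepsilon\gtrsim d$. The bounds of [6, 7] are polynomial in $1/\varepsilon$, with constants that depend on $d$.

The closest lower bounds are those of Leung, Okada and Wong [9]. They find the minimax rates in $(n,\varepsilon)$ for the entropic cost and the coupling density, up to logarithms. There the dimension is fixed, $\varepsilon$ is small, and both marginals may be chosen adversarially. Lower bounds of parametric order for maps and potentials appear in [10, 11]. These results do not address a uniform target or a growing dimension.

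## 3 Soft Rank Capacity and the Extrapolated Soft Rank

The quantity we study is
$$\mathfrak M=\mathfrak M(n,d,\varepsilon)=\inf_{\hat{\mathtt R}}\sup_{P\in\mathcal P_d}\mathbb E\|\hat{\mathtt R}-\mathtt R^P_\varepsilon\|^2_{L^2(P)},$$
where $\hat{\mathtt R}$ ranges over all estimators based on independent $X_1,\dots,X_n\sim P$.

**Definition 2.** The *soft rank capacity* is $\mathcal C(\varepsilon)=\max_{\mu\in\mathcal P_1}I_\varepsilon(\mu)$.

This differs from a Shannon capacity because the channel $x\mapsto\pi_x$ depends on the input law. It is additive nonetheless.

**Proposition 1.**

(a) For every $d$ and $\varepsilon$, $\max_{P\in\mathcal P_d}I_\varepsilon(P)=d\,\mathcal C(\varepsilon)$.

(b) $\mathcal C$ is continuous and positive, $\mathcal C(\varepsilon)\le 1/(24\varepsilon^2)$, and $24\varepsilon^2\mathcal C(\varepsilon)\to1$ as $\varepsilon\to\infty$.

(c) $\mathcal C(\varepsilon)=\frac12\log(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.

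The proof is in Section 7. By (b), for each $\varepsilon_0>0$ there is $c$ such that $cL^2\le K\le L^2/24$ whenever $\varepsilon\ge\varepsilon_0$. By (a) and (4),
$$\|\mathtt R^P_\varepsilon\|^2_{L^2(P)}\le K/2.\tag{6}$$
Thus the constant map $0$ has risk at most $K/2$, and $|D_g|$ is bounded in terms of $\lambda$ alone.

**Definition 3.** Let $\tilde{\mathtt R}_\varepsilon(x)$ be the value at $x$ of the soft rank map of $\frac1n(\delta_x+\sum_{i=2}^n\delta_{X_i})$. For $n\ge2$, the *extrapolated soft rank* is
$$\mathtt R^\star(x)=\tilde{\mathtt R}_{\varepsilon'}(x)+\frac1{24}\Big(\frac1\varepsilon-\frac1{\varepsilon'}\Big)x,\qquad \varepsilon'=\max\Big\{\varepsilon,\sqrt{\frac d{24\log n}}\Big\}.$$

Inserting the query point into the sample is a device of Stromme [6]; see also [7, 9]. Here it is used with the exact reference measure $Q$.

## 4 Minimax Properties of Soft Ranks

### 4.1 Estimation of the Soft Rank Map

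**Theorem 1.** Suppose $\varepsilon\to\infty$ and $L=\sqrt d/\varepsilon\to\infty$. Then, uniformly in $n\ge2$,
$$\mathfrak M=\frac1{576}\big(L-\sqrt{24\log n}\big)_+^2+o(L^2),$$
and the maximal risk of $\mathtt R^\star$ has the same expansion. If $\sqrt{24\log n}/L\to\tau\in(0,1)$, the risk of $\tilde{\mathtt R}_\varepsilon$ at $P=\mathrm{Unif}(\{-1,1\}^d)$ is $(4+o(1))\mathfrak M$.

The next theorem also covers fixed $\varepsilon$, however small, and shows that the transition is abrupt.

**Theorem 2.** For $\varepsilon_0>0$ and $\delta\in(0,1)$ there are $c,C$ such that the following holds for all $d$ and all $\varepsilon\ge\varepsilon_0$.

(a) If $\log n\ge(1+\delta)K$, then $\mathfrak M\le Cn^{-c}$. Moreover $\mathbb E\|\mathtt R^n_\varepsilon-\mathtt R^P_\varepsilon\|^2_{L^2(P)}\le Cd^2n^{-c}$ for every $P\in\mathcal P_d$.

(b) If $\log n\le(1-\delta)K$ and $K\ge C$, then $cK\le\mathfrak M\le K/2$.

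The upper bounds are proved in Section 8. They use the soft covering argument of information theory [16, 17, 18]; a threshold of the same type for importance sampling is due to Chatterjee and Diaconis [19]. To make the argument uniform in $P$, we combine Proposition 1(a) with a conditioning argument in the style of Marton [20]. The constant in Theorem 1 needs a version, with asymptotically sharp constant, of Klartag's covariance bound for log-concave measures on the cube [21].

The lower bounds are proved in Section 9. A component of $P$ with $N$ atoms can carry at most $\log N$ nats of information about the reference point. If the atoms are random, their soft ranks freeze at the values they would take at a larger regularization, whatever the rest of $P$ is. This resembles the freezing of the random energy model [22]; see [23] for links between that model and information-constrained transport. When $n\ll N$, an estimator cannot tell whether a new point is one of the atoms.

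**Remark.** Every $P\in\mathcal P_d$ is $(2\log2)^{-1}$-subgaussian in the sense of [1], so the lower bounds apply to the class studied there. They also hold over absolutely continuous measures (Section 7.2).

### 4.2 Estimation of sRE and sRMMD

Let $\mathfrak S$ be the minimax mean squared error for $D_g(P_X,P_Y)$ over $P_X,P_Y\in\mathcal P_d$, given $n$ samples from each.

**Theorem 3.** Let $g(u)=-u$ or $g(u)=e^{-u^2/2}$. For $\varepsilon_0>0$ and $\delta,\lambda\in(0,1)$ there are $c,C$ such that the following holds whenever $\varepsilon\ge\varepsilon_0$ and $K\ge C$.

(a) If $\log n\ge(1+\delta)K$, then $\mathfrak S\le Cn^{-c}$. The sample statistics of [1], normalized like $D_g$, have mean squared error at most $Cd^2n^{-c}$.

(b) If $\log n\le(1-\delta)K$, then $\mathfrak S\ge c$, even if $P_Y$ is known.

The proof is in Section 10. The extra difficulty is that repeated observations reveal a codebook once $n\gg\sqrt N$. We hide its total weight by moment matching, a method that goes back to [24].

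## 5 Applications

### 5.1 Choosing the Regularization

Let $n^*$ be the least $n$ with $\mathfrak M\le1$, and let $\varepsilon\ge\varepsilon_0$. Theorem 2 gives $\log n^*\sim d\,\mathcal C(\varepsilon)$ whenever the right side diverges. In particular:

- For fixed $\varepsilon$, the sample complexity is exponential in $d$.
- It is polynomial in $d$ if and only if $\varepsilon\gtrsim\sqrt{d/\log d}$. In that case polynomially many samples also suffice for $\mathtt R^n_\varepsilon$.
- It is bounded if and only if $\varepsilon\gtrsim\sqrt d$.

The choice $\varepsilon\propto d$ in [1] was made for training. For estimation it is far larger than necessary.

### 5.2 sRE as a Loss Function

Suppose a generator reproduces the data law $P_0=\mathrm{Unif}(\{-1,1\}^d)$ exactly, and the training set has empirical measure $P_0^N$. The squared energy distance between the two, divided by its scale $\sqrt d$, has mean $O(1/N)$. The soft rank energy behaves differently. In the regime of Theorem 1, if $\sqrt{24\log N}/L\to\tau\in(0,1)$, then Section 10.2 shows that
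$$\frac{\mathtt{sRE}(P_0^N,P_0)^2}{L}\longrightarrow\frac{2\sqrt{1+\tau^2}-\sqrt2\,(1+\tau)}{12}>0\quad\text{in probability.}\tag{7}$$
So a perfect generator can have a population loss of the largest possible order against a training set of size $e^{cd/\varepsilon^2}$.

## 6 Conclusion and Future Directions

Entropic regularization removes the curse of dimensionality from ranks when $d\,\mathcal C(\varepsilon)$ is below $\log n$, and no estimator removes it otherwise.

Several questions remain. We have not optimized the exponent $c$ above the threshold, nor treated $\varepsilon\to0$ jointly with $d\to\infty$. The exact risk below the threshold is open for fixed $\varepsilon$, and for the full subgaussian class. Our hard instances are highly clustered, so shape constraints on $P$ may lower the threshold.

# Supplement

## 7 Proof of Proposition 1

We begin with continuity. Normalize $\psi(0)=0$. Along a convergent sequence of pairs $(\varepsilon,P)$, with the weak topology on $\mathcal P_d$, the potentials are bounded and equi-Lipschitz on the two cubes. Every uniform limit solves the marginal equations of the limiting problem, and those have a unique normalized solution. Hence $I_\varepsilon(P)$ is jointly continuous in $(\varepsilon,P)$, and so is $\mathtt R^P_\varepsilon$ in the uniform norm on $[-1,1]^d$. By compactness, $\mathcal C$ is attained and continuous.

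### 7.1 The Three Claims

*Proof.* (a) Let $(X,Y)\sim\pi$, and let $Y^{-i}$ be $Y$ without its $i$th entry. The entries of $Y$ are independent, so
$$I(X;Y)=\sum_iI(X,Y^1,\dots,Y^{i-1};Y^i)\le\sum_iI(X,Y^{-i};Y^i)=\sum_iI(X;Y^i\mid Y^{-i}).$$
By (1), the law of $(X,Y^i)$ given $Y^{-i}=z$ has the form
$$e^{x^iu/\varepsilon}A_z(x)B_z(u)\,P(dx)\,q(du),$$
and its second marginal is $q$. Under this law, $Y^i$ depends on $X$ only through $X^i$, and the law of $(X^i,Y^i)$ again has the form (1). It is therefore the entropic plan between some $\mu_z\in\mathcal P_1$ and $q$. This gives $I(X;Y^i\mid Y^{-i}=z)=I_\varepsilon(\mu_z)\le\mathcal C(\varepsilon)$.

Conversely, (1) shows that the plan of $\mu^{\otimes d}$ is a product, so $I_\varepsilon(\mu^{\otimes d})=d\,I_\varepsilon(\mu)$.

(b) Let $d=1$. We recall why a log-concave density $p$ on $[-\frac12,\frac12]$ has variance at most $1/12$. Choose $p_t\propto e^{ty}$ with the same mean. Unless $p=p_t$, the set $\{p>p_t\}$ is an interval, with endpoints $y_1,y_2$ say. Then $\int(y-y_1)(y-y_2)(p-p_t)\le0$, so
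$$\mathrm{Var}(p)\le\mathrm{Var}(p_t)=\frac1{t^2}-\frac1{2\cosh t-2}\le\frac1{12}.$$
The last step is $(1-t^2/12)(2\cosh t-2)\le t^2$, which follows by comparing Taylor coefficients.

Each $\pi_x$ is log-concave, so
$$0<\phi''(x)=\frac{\mathrm{Var}(\pi_x)}\varepsilon\le\frac1{12\varepsilon},\qquad \mathrm{KL}(\pi_x\|\pi_{x'})=\frac{\phi(x')-\phi(x)-\phi'(x)(x'-x)}\varepsilon.\tag{8}$$
Now (5) with $Q''=\pi_0$ gives $I_\varepsilon(\mu)\le1/(24\varepsilon^2)$.

For $\mu_\pm=\mathrm{Unif}\{-1,1\}$, the density $\gamma(\pm1,y)=1\pm\tanh(y/\varepsilon)$ has the form (1) and the right marginals. Thus $I_\varepsilon(\mu_\pm)>0$, and Taylor expansion gives, as $\varepsilon\to\infty$,
$$I_\varepsilon(\mu_\pm)=\frac{1+o(1)}{24\varepsilon^2},\qquad \mathtt R^{\mu_\pm}_\varepsilon(\pm1)=\pm\frac{1+o(1)}{12\varepsilon}.\tag{9}$$

(c) For $\mu=\mathrm{Unif}[-1,1]$, (8) gives $\int\mathrm{Var}(\pi_x)d\mu=\frac\varepsilon2(\phi'(1)-\phi'(-1))\le\varepsilon/2$. Gaussians maximize entropy for a given variance, so $I_\varepsilon(\mu)\ge-\frac12\log(9\varepsilon)$.

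For any $\mu$, split $[-1,1]$ into at most $\lceil3/\sqrt\varepsilon\rceil$ intervals on each of which $x+\phi'(x)$ varies by at most $\sqrt\varepsilon$. Within one interval,
$$\mathrm{KL}(\pi_x\|\pi_{x'})\le(x-x')(\phi'(x)-\phi'(x'))/\varepsilon\le1/4.$$
Let $Q''$ be the uniform mixture of one $\pi_{x'}$ per interval. Then (5) gives $I_\varepsilon(\mu)\le\log\lceil3/\sqrt\varepsilon\rceil+1/4$. ∎

### 7.2 Absolutely Continuous Measures

Fix $n,d,\varepsilon$. Replace every sample point and the query point $x$ by $(1-h)x+hV$, with independent $V\sim\mathrm{Unif}([-1,1]^d)$. The new law is absolutely continuous. By uniform continuity on the compact set $\mathcal P_d\times[-1,1]^d$, the soft rank of the query point and the value of $D_g$ change by $o(1)$ as $h\to0$, uniformly over the measures.

Apply an estimator for absolutely continuous measures to the perturbed points and average over the perturbations. By Jensen's inequality, this gives an estimator for all of $\mathcal P_d$ whose maximal risk is larger by at most $o(1)$. The two minimax risks are therefore equal.

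## 8 Proof of the Upper Bounds in Theorems 1 and 2

We state the intermediate results and deduce the upper bounds from them. Their proofs follow in the subsections. For the plan between $P\in\mathcal P_d$ and $Q$, and for real $n\ge1$, define
$$\eta_n(P,\varepsilon)=\int\log(1+\gamma/n)\,d\pi.$$

**Lemma 1** (soft covering). If $X_1,\dots,X_n\sim P$ are independent and $\tilde Q=\frac1n\sum_i\pi_{X_i}$, then $\mathbb E\,\mathrm{KL}(\tilde Q\|Q)\le\eta_n(P,\varepsilon)$.

**Lemma 2.** If $\varepsilon\ge\varepsilon_0$ and $\log n\ge(1+\delta)K$, then $\eta_n(P,\varepsilon)\le Cn^{-c}$ for all $P\in\mathcal P_d$. The constants depend only on $\varepsilon_0$ and $\delta$.

**Lemma 3.** Let $\nu_0,\nu_1$ have densities proportional to $e^{-V_0},e^{-V_1}$ on the reference cube. Assume that $V_0,V_1$ are smooth and convex, with all first partial derivatives at most $a$ in absolute value. Then
$$\Big\|\int y\,d(\nu_1-\nu_0)\Big\|^2\le\frac{e^{3a}}{12}\int(V_1-V_0)\,d(\nu_0-\nu_1).$$

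**Proposition 2.** Let $P\in\mathcal P_d$ and $\kappa=e^{6/\varepsilon}/12$.

(a) $\mathbb E\|\tilde{\mathtt R}_\varepsilon-\mathtt R^P_\varepsilon\|^2_{L^2(P)}\le2\kappa L\sqrt{\eta_n(P,\varepsilon)}$.

(b) If $\varepsilon'\ge\varepsilon$ and $\theta=1/\varepsilon-1/\varepsilon'$, then $\|\mathtt R^P_\varepsilon-\mathtt R^P_{\varepsilon'}-\frac\theta{24}\mathrm{Id}\|_{L^2(P)}\le(\kappa-\frac1{24})\theta\sqrt d$.

**Proposition 3.** If $\eta=\eta_n(P,\varepsilon)\le1$, then with an absolute constant $C$,
$$\mathbb E\|\mathtt R^n_\varepsilon-\mathtt R^P_\varepsilon\|^2_{L^2(P)}\le Cd^2(1+L)^4\sqrt\eta\,\log(e/\eta).$$

*Proof (Theorem 2(a)).* Insert Lemma 2 into Propositions 2(a) and 3. Since $L^2\le CK\le C\log n$, powers of $L$ are absorbed by decreasing $c$. If $\eta>1$, then $n$ is bounded and the trivial bound $d$ on the risk of $\mathtt R^n_\varepsilon$ suffices. ∎

*Proof (upper bound in Theorem 1).* Take $\varepsilon'$ from Definition 3 and put $K'=d\,\mathcal C(\varepsilon')$. Proposition 1(b) gives $K'\le\log n$ and $K'\le L^2$.

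For $m\ge n$ we have $\eta_n\le\eta_m+\log(m/n)$. Lemma 2 with $m=ne^{\delta K'}$ therefore gives $\eta_n(P,\varepsilon')\le C_\delta+\delta L^2$ for every $\delta\in(0,1)$. So $\eta_n(P,\varepsilon')=o(L^2)$, uniformly in $P$ and $n$.

By Proposition 2(a), $\tilde{\mathtt R}_{\varepsilon'}$ estimates $\mathtt R^P_{\varepsilon'}$ with risk $o(L^2)$. Also $\theta\sqrt d=(L-\sqrt{24\log n})_+$ and $\kappa\to1/12$. Proposition 2(b) and Minkowski's inequality now bound the square root of the risk of $\mathtt R^\star$ by $\frac1{24}(L-\sqrt{24\log n})_++o(L)$. ∎

### 8.1 Proof of Lemma 1

By symmetry, and then by Jensen's inequality in $X_2,\dots,X_n$,
$$\mathbb E\,\mathrm{KL}(\tilde Q\|Q)=\mathbb E\int\gamma(X_1,y)\log\Big(\frac1n\sum_i\gamma(X_i,y)\Big)dQ\le\mathbb E\int\gamma(X_1,y)\log\Big(1+\frac{\gamma(X_1,y)}n\Big)dQ.$$
The right side is $\eta_n(P,\varepsilon)$. ∎

### 8.2 Proof of Lemma 2

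Put $\bar K=\log n/(1+\delta)\ge K$, so that $L^2\le C\bar K$. By Proposition 1(b), $\log\mathcal C$ is uniformly continuous as a function of $\log\varepsilon$ on $\varepsilon\ge\varepsilon_0/2$. We can therefore fix $t\in(\frac12,1)$ such that $\mathcal C(t\varepsilon)\le(1+\delta/4)\mathcal C(\varepsilon)$ for all $\varepsilon\ge\varepsilon_0$.

Let $T=(1+\delta/2)\bar K$ and $E=\{\log\gamma>T\}$. Since $\log(1+\gamma/n)\le e^T/n+(\log\gamma-T)_+$,
$$\eta_n\le e^{-\delta\bar K/2}+\int_E\log\gamma\,d\pi.\tag{10}$$
We may assume $\pi(E)=e^{-u}>0$. Let $\nu=\pi(\cdot\mid E)$, with marginals $P',Q'$. Then $\mathrm{KL}(\nu\|\pi)=u$, and both $\mathrm{KL}(P'\|P)$ and $\mathrm{KL}(Q'\|Q)$ are at most $u$. Hence
$$\int\log\gamma\,d\nu=I(\nu)+\mathrm{KL}(P'\|P)+\mathrm{KL}(Q'\|Q)-u\le I(\nu)+u.$$

Next we show that $\nu$ is nearly optimal for its own marginals. By (1), the sum $\varepsilon\mathrm{KL}(\nu'\|\pi)+\Lambda(\nu')-\varepsilon I(\nu')$ is the same for all $\nu'\in\Pi(P',Q')$ with finite information. It follows that $F_\varepsilon(P',Q')\le\Lambda(\nu)-\varepsilon I(\nu)+\varepsilon u$. Also $F_{t\varepsilon}(P',Q')\ge\Lambda(\nu)-t\varepsilon I(\nu)$. Subtracting and applying (3) twice gives
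$$(1-t)\varepsilon I(\nu)\le F_{t\varepsilon}(P',Q)-F_\varepsilon(P',Q)+2\sqrt{du}+\varepsilon u.$$

Use the optimal plan at $t\varepsilon$ as a competitor at $\varepsilon$. This bounds the difference of the two values by $(1-t)\varepsilon I_{t\varepsilon}(P')$. Proposition 1(a) gives $I_{t\varepsilon}(P')\le(1+\delta/4)\bar K$. Therefore
$$(1+\delta/2)\bar K\le\int\log\gamma\,d\nu\le(1+\delta/4)\bar K+\frac{2(L\sqrt u+u)}{1-t}.$$
This forces $u\ge c\bar K$. It also bounds the integral in (10) by $Ce^{-u}(\bar K+u)\le Ce^{-c\bar K}$. ∎

### 8.3 Proof of Lemma 3

We first show that if $V$ satisfies the hypotheses and $Y$ has density $p\propto e^{-V}$, then
$$\mathrm{Var}\langle v,Y\rangle\le e^{3a}/12\quad\text{for every unit vector }v.\tag{11}$$
The argument is an infinitesimal form of Klartag's use of the Knothe map [21].

Let $f(y)=\langle v,y-\mathbb EY\rangle$. Let $p_i$ and $h_i$ be the integrals of $p$ and $fp$ over $y^{i+1},\dots,y^d$, so that $h_0=0$. Define smooth functions $\xi^i(y^1,\dots,y^i)$ recursively by
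$$\sum_{j\le i}\partial_j(\xi^jp_i)=-h_i,\qquad \xi^i=0\text{ on }\{y^i=-\tfrac12\}.$$
Integrating the $i$th equation over $y^i$ and subtracting the previous one shows that $\xi^i$ also vanishes on $\{y^i=\frac12\}$. The last equation reads $f=\xi\cdot\nabla V-\operatorname{div}\xi$. Integration by parts then gives
$$\mathbb Ef^2=\mathbb E[\xi\cdot\nabla f]=\langle v,\mathbb E\xi\rangle.$$

With $\zeta=(\xi\cdot\nabla)\xi$, differentiation gives
$$\xi\cdot\nabla f=\xi^\top\nabla^2V\xi+\sum_{i,j}\partial_i\xi^j\,\partial_j\xi^i+(\zeta\cdot\nabla V-\operatorname{div}\zeta).$$
On $\{y^j=\pm\frac12\}$, both $\xi^j$ and $\partial_i\xi^j$ for $i\ne j$ vanish, so $\zeta^j=0$ there. The last bracket therefore has mean zero. The Jacobian of $\xi$ is triangular and $V$ is convex, so $\mathbb Ef^2\ge\sum_i\mathbb E(\partial_i\xi^i)^2$.

The conditional density of $Y^i$ given $Y^{-i}$ lies between $e^{-a}$ and $e^a$. For a smooth $h$ vanishing at $\pm\frac12$, we have $\int|h|=-\int y\,|h|'\le(\frac1{12}\int h'^2)^{1/2}$. Applying this along each line parallel to the $i$th axis gives $(\mathbb E\xi^i)^2\le\frac{e^{3a}}{12}\mathbb E(\partial_i\xi^i)^2$. Hence
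$$(\mathbb Ef^2)^2\le\|\mathbb E\xi\|^2\le\frac{e^{3a}}{12}\mathbb Ef^2,$$
which is (11).

Now put $W=V_1-V_0$ and $\nu_t\propto e^{-V_0-tW}$ for $t\in[0,1]$. The mean of $\nu_t$ has derivative $-\mathrm{Cov}_{\nu_t}(Y,W)$. By (11), the squared norm of this derivative is at most $\frac{e^{3a}}{12}\mathrm{Var}_{\nu_t}(W)$. Since $\int_0^1\mathrm{Var}_{\nu_t}(W)dt=\int W\,d(\nu_0-\nu_1)$, the Cauchy–Schwarz inequality in $t$ finishes the proof. ∎

### 8.4 Proof of Proposition 2

The law $\pi_x$ has density proportional to $e^{-V}$ with $V(y)=(\psi(y)-\langle x,y\rangle)/\varepsilon$. This function satisfies the hypotheses of Lemma 3 with $a=2/\varepsilon$. The same holds for any other source in $\mathcal P_d$ and any larger regularization.

(a) By exchangeability, the risk equals $\mathbb E\|\mathtt R^{P^n}_\varepsilon-\mathtt R^P_\varepsilon\|^2_{L^2(P^n)}$. Let $\hat\pi,\hat\psi$ belong to the pair $(P^n,Q)$. Apply Lemma 3 to $\pi_{X_i}$ and $\hat\pi_{X_i}$ and average over $i$:
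$$\|\mathtt R^{P^n}_\varepsilon-\mathtt R^P_\varepsilon\|^2_{L^2(P^n)}\le\frac\kappa\varepsilon\int(\hat\psi-\psi)\,d(\tilde Q-Q)\le2\kappa L\,W_1(\tilde Q,Q).$$
Now use (2), Jensen's inequality and Lemma 1.

(b) Let $\Delta=\mathtt R^P_\varepsilon-\mathtt R^P_{\varepsilon'}$. Apply Lemma 3 to the conditional laws of the two plans and integrate over $P$. The plans have the same second marginal, so the terms containing the potentials cancel. What remains is $\|\Delta\|^2_{L^2(P)}\le\kappa\theta\langle\mathrm{Id},\Delta\rangle_{L^2(P)}$, or equivalently
$$\|\Delta-\tfrac{\kappa\theta}2\mathrm{Id}\|_{L^2(P)}\le\tfrac{\kappa\theta}2\|\mathrm{Id}\|_{L^2(P)}.$$
The claim follows from the triangle inequality and $\|\mathrm{Id}\|_{L^2(P)}\le\sqrt d$. ∎

### 8.5 Proof of Proposition 3

All constants here are absolute. Let $U_1,\dots,U_n$ be the sample from $Q$, and let hats denote the objects belonging to $(P^n,Q^n)$.

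**Step 1: truncation.** Write $\gamma=\gamma_1+\gamma_2$ with $\gamma_1=\gamma\mathbf 1_{\{\gamma\le n\}}$. Since $\min(z,1)\le2\log(1+z)$,
$$\|\gamma_1\|^2_{L^2(P\otimes Q)}\le2n\eta,\qquad\|\gamma_2\|_{L^1(P\otimes Q)}\le2\eta.$$
Jensen's inequality in the variable $\log\gamma$ also gives $\eta\ge\log(1+1/n)\ge1/(2n)$.

Let $z(x,y)$ be a scalar or vector function with $\|z\|\le1$. Bounding the $\gamma_1$ part by its variance and the $\gamma_2$ part by its mean gives
$$\mathbb E\int\Big\|\int\gamma z\,d(Q^n-Q)\Big\|dP\le C\sqrt\eta.\tag{12}$$
The same holds with the roles of $P$ and $Q$ exchanged. Let $r_i$ and $c_j$ be the row and column averages of $\gamma_{ij}=\gamma(X_i,U_j)$, and put $H=\frac1n\sum_i|r_i-1|+\frac1n\sum_j|c_j-1|$. Then $\mathbb EH\le C\sqrt\eta$.

**Step 2: a spectral gap.** As in [5], we obtain a gap from a Poincaré inequality. For bounded $f$ put $u(y)=\mathbb E_\pi[f(X)\mid Y=y]$. Then $\nabla u(y)=\mathrm{Cov}(f(X),X\mid Y=y)/\varepsilon$, so (2) gives $\mathrm{Var}(u)\le L^2(\mathrm{Var}(f)-\mathrm{Var}(u))$. The maximal correlation of $\pi$ is thus at most $\rho=L/\sqrt{1+L^2}$.

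For a kernel $k$ define
$$\Gamma_k(P',Q')=\sup_{|f|,|h|\le1}\Big\{2\iint kfh\,dP'dQ'-\rho\int f^2dP'-\rho\int h^2dQ'\Big\}.$$
The bound on the maximal correlation says that $\Gamma_{\gamma-1}(P,Q)=0$.

Maximizing over $f$ first turns the terms containing $f$ into $\int\Phi(\int kh\,dQ')dP'$, where $\Phi(z)=\max_{|s|\le1}(2sz-\rho s^2)$ is 2-Lipschitz. Let $\sigma_i$ be independent random signs. Symmetrization and the contraction principle [15] give
$$\mathbb E\Gamma_k(P^n,Q')-\Gamma_k(P,Q')\le4\,\mathbb E\Big\|\frac1n\sum_i\sigma_ik(X_i,\cdot)\Big\|_{L^2(Q')}\le\frac{4\|k\|_{L^2(P\otimes Q')}}{\sqrt n}.$$
Apply this with $k=\gamma_1-1$, once in each variable. Exchanging $\gamma$ and $\gamma_1$ changes $\Gamma$ by at most $2\iint\gamma_2\,dP'dQ'$. We conclude that $\Gamma:=\Gamma_{\gamma-1}(P^n,Q^n)$ satisfies $\mathbb E\Gamma\le C\sqrt\eta$.

**Step 3: the potentials on the sample.** Put $a_i=(\hat\phi-\phi)(X_i)/\varepsilon$ and $b_j=(\hat\psi-\psi)(U_j)/\varepsilon$, normalized by $\sum_ia_i=0$. Then $\hat\gamma_{ij}=\gamma_{ij}e^{-a_i-b_j}$. The gradient bounds of Section 2.1 show that $|a_i|$, $|\log\gamma_{ij}|$ and $|\log\hat\gamma_{ij}|$ are at most $2d/\varepsilon$. So $|a_i|$, $|b_j|$ and $1+|a_i+b_j|$ are at most $B=1+6d/\varepsilon$.

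The matrix $\hat\gamma$ has all row and column averages equal to one, and $z(1-e^{-z})\ge z^2/(1+|z|)$. Therefore
$$\frac1{n^2}\sum_{i,j}\gamma_{ij}(a_i+b_j)^2\le\frac B{n^2}\sum_{i,j}(\gamma_{ij}-\hat\gamma_{ij})(a_i+b_j)\le B^2H.$$
Let $S=\frac1n\sum_ia_i^2+\frac1n\sum_jb_j^2$. Expanding the square, the left side is at least
$$S-B^2H+\frac2{n^2}\sum_{i,j}(\gamma_{ij}-1)a_ib_j\ge(1-\rho)S-B^2(H+\Gamma).$$
Since $1-\rho\ge1/(2+2L^2)$, we obtain
$$\mathbb ES\le Cd(1+L)^4\sqrt\eta.\tag{13}$$

**Step 4: a new point.** Put $w_j(x)=\gamma(x,U_j)/n$ and $z_j(x)=(U_j-\mathtt R^P_\varepsilon(x))/\sqrt d$. The scaled error
$$E(x)=\frac{\|\mathtt R^n_\varepsilon(x)-\mathtt R^P_\varepsilon(x)\|}{\sqrt d}=\frac{\|\sum_jw_je^{-b_j}z_j\|}{\sum_jw_je^{-b_j}}$$
is at most one. Hence $E\le A+2\sum_jw_j|e^{-b_j}-1|$, where $A=\|\sum_jw_jz_j\|+|1-\sum_jw_j|$. By (12), $\mathbb E\int A\,dP\le C\sqrt\eta$.

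For $v\in\{0,1,2,\dots\}^n$ let $\ell_v=\min\{1,\sum_{j:v_j>0}w_je^{v_j}\}$. Set $\hat v_j=\lceil-b_j\rceil$ if $b_j<-1$, and $\hat v_j=0$ otherwise. We have $|e^{-b}-1|\le2|b|$ for $b\ge-1$, and $\sum_jw_j\le2$ when $A\le1$. By Cauchy–Schwarz when $A\le1$, and trivially otherwise,
$$E^2\le C\Big(A+\sum_jw_jb_j^2+\ell_{\hat v}\Big).\tag{14}$$
The middle term has $P$-integral at most $S$, because $\int w_j\,dP=1/n$.

It remains to bound $\int\ell_{\hat v}dP$. If $a_i\le1$ and $\hat v_j>0$, then $w_j(X_i)e^{\hat v_j}\le e^2\hat\gamma_{ij}/n$. So
$$\int\ell_{\hat v}\,dP^n\le\frac{\#\{i:a_i>1\}+e^2\,\#\{j:b_j<-1\}}n\le e^2S.$$

We pass from $P^n$ to $P$ by an Occam bound [25]. Since $e^{-z}\le1-z/2$ on $[0,1]$, for each fixed $v$ the variable $\exp(\frac n2\int\ell_vdP-n\int\ell_vdP^n)$ has mean at most one. Average this over $v$ with the weights $\omega(v)=\prod_j(1-p)p^{v_j}$, where $p=\sqrt\eta/2$. Keep only the term $v=\hat v$ and apply Jensen's inequality:
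$$\frac12\mathbb E\int\ell_{\hat v}\,dP\le e^2\mathbb ES+\frac1n\mathbb E\log\frac1{\omega(\hat v)}\le e^2\mathbb ES+2p+2\log(1/p)\,\mathbb ES.$$
The last step uses $\hat v_j\le2b_j^2$. Together with (13) and (14), this proves the proposition. ∎

## 9 Proof of the Lower Bounds in Theorems 1 and 2

We work along a sequence with $\varepsilon\ge\varepsilon_0$ and $L\to\infty$, so that $d\to\infty$. Given $\mu\in\mathcal P_1$ and $\varepsilon'\ge\varepsilon$, put
$$P_0=\mu^{\otimes d},\qquad\mathtt R_0=\mathtt R^{P_0}_\varepsilon,\qquad\mathtt R_1=\mathtt R^{P_0}_{\varepsilon'},\qquad I'=I_{\varepsilon'}(P_0).$$
Let $N$ satisfy $\log N=I'+o(L^2)$. The *codebook* consists of independent $Z_1,\dots,Z_N\sim P_0$, and $\bar P$ is its empirical measure.

**Lemma 4** (freezing). Fix $\alpha\in(0,1]$, and let $P$ be a random element of $\mathcal P_d$ that may depend on the codebook.

(a) If $P\ge\alpha P_0$, then $\mathbb E\|\mathtt R^P_\varepsilon-\mathtt R_0\|^2_{L^2(P_0)}=o(L^2)$.

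(b) If $P\ge\alpha\bar P$, then $\mathbb E\|\mathtt R^P_\varepsilon-\mathtt R_1\|^2_{L^2(\bar P)}=o(L^2)$.

**Lemma 5.** If $n/N\to0$, then $\mathfrak M\ge\frac14\|\mathtt R_0-\mathtt R_1\|^2_{L^2(P_0)}-o(L^2)$.

**Lemma 6.** Let $\delta\in(0,1)$. Along a subsequence, $\mu$ and $\varepsilon'$ can be chosen so that $I'\ge(1-\delta/2)K$ and $\|\mathtt R_i\|_{L^2(P_0)}/L\to s_i$ for $i=0,1$, with $s_0\ne s_1$.

*Proof (remainder of Theorem 1).* By passing to subsequences, we may assume $\sqrt{24\log n}/L\to\tau\in[0,\infty]$. The lower bound is trivial unless $\tau<1$. In that case fix $\tau'\in(\tau,1)$, and take $\mu=\mu_\pm$, $\varepsilon'=\varepsilon/\tau'$ and $N=\lceil e^{I'}\rceil$.

By (9), $I'\sim\tau'^2L^2/24$, so $n/N\to0$. Also $\|\mathtt R_0(x)-\mathtt R_1(x)\|\sim(1-\tau')L/12$ uniformly on $\{-1,1\}^d$. Lemma 5 gives $\liminf\mathfrak M/L^2\ge(1-\tau')^2/576$. Now let $\tau'\downarrow\tau$.

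For the last assertion, take $\varepsilon'=\varepsilon/\tau$ and $N=n$, so that the sample itself is the codebook. The risk of $\tilde{\mathtt R}_\varepsilon$ at $P_0$ is $\mathbb E\|\mathtt R^{\bar P}_\varepsilon-\mathtt R_0\|^2_{L^2(\bar P)}$. By Lemma 4(b), it equals $(1-\tau)^2L^2/144+o(L^2)$. ∎

*Proof (Theorem 2(b)).* The upper bound is (6). If the lower bound failed, there would be a sequence with $K\to\infty$, $\log n\le(1-\delta)K$ and $\mathfrak M/K\to0$. Use Lemma 6 with $N=\lceil e^{I'}\rceil$. Then $n/N\to0$, and Lemma 5 gives $\liminf\mathfrak M/L^2\ge(s_0-s_1)^2/4>0$ along the subsequence. This is a contradiction, since $L^2\ge24K$. ∎

### 9.1 Proof of Lemma 4

Let $\pi$ be the plan of $(P,Q)$ at $\varepsilon$. Let $\pi',\gamma',\phi',\psi'$ belong to $(P_0,Q)$ at $\varepsilon'$. Put $u=\log(1/\alpha)$, and let $M$ be any probability measure with $P\ge\alpha M$.

The coupling $\nu=M(dx)\pi_x(dy)$ has a second marginal $Q'\le Q/\alpha$, so $\mathrm{KL}(Q'\|Q)\le u$. Its density with respect to $M\otimes Q'$ has the form (1), so $\Lambda(\nu)-\varepsilon I(\nu)=F_\varepsilon(M,Q')$. Using (5), and then (2) and (3),
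$$\begin{aligned}\varepsilon'\int\mathrm{KL}(\pi_x\|\pi'_x)\,dM&=\varepsilon'I(\nu)+\varepsilon'\mathrm{KL}(Q'\|Q)-\Lambda(\nu)+\int\phi'dM+\int\psi'dQ'\\&\le(\varepsilon'-\varepsilon)I(\nu)-F_\varepsilon(M,Q)+\int\phi'dM+\int\psi'dQ+\varepsilon'u+2\sqrt{du}.\end{aligned}\tag{15}$$
Each $\pi'_x$ is a product measure. By (4), it suffices to show that the integral on the left has mean $o(L^2)$.

(a) Use (15) with $M=P_0$ and with $\varepsilon'$ replaced by $\varepsilon$. The first four terms on the right sum to zero, so the integral is at most $u+2L\sqrt u$.

(b) Take $M=\bar P$, so that $I(\nu)\le\log N$. The two integrals of the potentials have total mean $F_{\varepsilon'}(P_0,Q)=\Lambda(\pi')-\varepsilon'I'$.

To bound $F_\varepsilon(\bar P,Q)$ from below, consider the coupling $\bar P(dx)\pi'_x(dy)$. Its value of $\Lambda$ has mean $\Lambda(\pi')$, and by (5) its information has mean at most $I'$. Its second marginal is the measure $\tilde Q$ of Lemma 1. Hence (3) gives
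$$\mathbb EF_\varepsilon(\bar P,Q)\ge\Lambda(\pi')-\varepsilon I'-\sqrt{d\,\eta_N(P_0,\varepsilon')}.$$
Substituting in (15) and dividing by $\varepsilon'\ge\varepsilon$,
$$\mathbb E\int\mathrm{KL}(\pi_x\|\pi'_x)\,d\bar P\le|\log N-I'|+u+2L\sqrt u+L\sqrt{\eta_N(P_0,\varepsilon')}.$$

Under $\pi'$, the variable $\log\gamma'$ has mean $I'$ and is a sum of $d$ independent terms bounded by $2/\varepsilon'$. Its standard deviation is therefore at most $2L$. Thus
$$\eta_N(P_0,\varepsilon')\le\log2+\int|\log\gamma'-\log N|\,d\pi'\le1+2L+|\log N-I'|=o(L^2),$$
which completes the proof. ∎

### 9.2 Proof of Lemma 5

Use the random source $P=\frac12\bar P+\frac12P_0$. Generate each observation by first drawing a label, which is either an index $l\le N$ or a request for a fresh draw from $P_0$. At least $N-n$ indices are unused. Given the labels, each unused $Z_l$ has law $P_0$ and is independent of the data. For every estimator $\hat{\mathtt R}$, therefore,
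$$\mathbb E\|\hat{\mathtt R}-\mathtt R_1\|^2_{L^2(\bar P)}\ge(1-n/N)\,\mathbb E\|\hat{\mathtt R}-\mathtt R_1\|^2_{L^2(P_0)}.$$
By the parallelogram law,
$$\tfrac12\mathbb E\|\hat{\mathtt R}-\mathtt R_1\|^2_{L^2(\bar P)}+\tfrac12\mathbb E\|\hat{\mathtt R}-\mathtt R_0\|^2_{L^2(P_0)}\ge\frac{1-n/N}4\|\mathtt R_0-\mathtt R_1\|^2_{L^2(P_0)}.$$
By Lemma 4 and Minkowski's inequality, the square root of the left side differs from $(\mathbb E\|\hat{\mathtt R}-\mathtt R^P_\varepsilon\|^2_{L^2(P)})^{1/2}$ by $o(L)$, uniformly in $\hat{\mathtt R}$. By (6), $\|\mathtt R_0-\mathtt R_1\|_{L^2(P_0)}=O(L)$, and the lemma follows. ∎

### 9.3 Proof of Lemma 6

Pass to a subsequence on which $\varepsilon\to\varepsilon_*\in[\varepsilon_0,\infty]$. If $\varepsilon_*=\infty$, take $\mu=\mu_\pm$ and $\varepsilon'=\varepsilon/\tau$, where $\tau\in(0,1)$ and $\tau^2>1-\delta/2$. By (9), the claims hold with $s_0=1/12$ and $s_1=\tau/12$.

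Suppose $\varepsilon_*<\infty$. By continuity there is a finitely supported $\mu=\sum_j\mu_j\delta_{x_j}$ with $I_{\varepsilon_*}(\mu)>(1-\delta/2)\mathcal C(\varepsilon_*)$. In particular $\mu$ has at least two atoms. For $\beta>0$, the vector $v=(\beta\phi(x_j))_j$ at regularization $1/\beta$, normalized by $v_1=0$, is the critical point of
$$\sum_j\mu_jv_j+\int\log\sum_j\mu_je^{\beta x_jy-v_j}\,dq(y).$$
At $\beta=0$ the critical point is $v=0$. This function is real analytic in $(\beta,v)$, and its Hessian in $(v_j)_{j\ge2}$ is positive definite.

By the implicit function theorem, $\beta\mapsto\|\mathtt R^\mu_{1/\beta}\|^2_{L^2(\mu)}$ is analytic on $[0,\infty)$. It vanishes at $0$. It is positive elsewhere, because the soft rank is strictly increasing. So it is constant on no interval.

We can therefore fix $\varepsilon'>\varepsilon_*$ at which this norm differs from its value at $\varepsilon_*$, and so close to $\varepsilon_*$ that $I_{\varepsilon'}(\mu)>(1-\delta/2)\mathcal C(\varepsilon_*)$. Both claims then follow from the product structure and continuity in $\varepsilon$. ∎

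## 10 Proof of Theorem 3

### 10.1 The Upper Bound

Since $D_g$ is bounded, we may assume that $n$ is large. Use half of each sample and independent coin flips to produce $\lfloor n/2\rfloor$ independent draws from $P_\lambda$. From them, estimate $\mathtt R=\mathtt R^{P_\lambda}_\varepsilon$ by $\hat{\mathtt R}=\tilde{\mathtt R}_\varepsilon$. Evaluate the double integral defining $D_g$ with $\hat{\mathtt R}$ and the empirical measures of the remaining halves.

The function $g$ is 1-Lipschitz, and $P_X,P_Y\le P_\lambda/\min(\lambda,1-\lambda)$. Replacing $\hat{\mathtt R}$ by $\mathtt R$ therefore changes the statistic, in mean square, by at most $CL^{-2}\mathbb E\|\hat{\mathtt R}-\mathtt R\|^2_{L^2(P_\lambda)}$.

After this replacement, we have a combination of V-statistics with kernel $g(\|\mathtt R(x)-\mathtt R(x')\|/L)-g(0)$. This kernel vanishes on the diagonal and has bounded second moments by (6). Its bias and variance are thus $O(1/n)$. The proof of Theorem 2(a), with $\delta/2$ in place of $\delta$, now gives $\mathfrak S\le Cn^{-c}$.

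This decomposition is the one used in [1]. The statistics defined there use the sample soft rank map of an independent sample from $P_\lambda$, so the same argument applies to them with the extra factor $d^2$. ∎

### 10.2 The Lower Bound

Suppose the claim fails. Then there is a sequence with $K\to\infty$, $\log n\le(1-\delta)K$ and $\mathfrak S\to0$. Adopt the setting of Lemma 6, with $N=\lceil e^{I'}\rceil$. Put $m=\lceil2/\delta\rceil$, so that $n^{m+1}/N^m\to0$.

**Two priors.** Fix $m+1$ distinct points in $[\frac12,1]$. The Vandermonde matrix is invertible, so they carry a signed measure whose moments of orders $0,2,3,\dots,m$ vanish and whose first moment does not. Its normalized positive and negative parts are probability measures $H_0,H_1$. They share the moments of orders $2,\dots,m$ and have different means $p_0,p_1$.

Under prior $i$, draw $\xi_1,\dots,\xi_N$ independently from $H_i$, independently of the codebook, and set
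$$P_Y=P_0,\qquad P_X=\frac1N\sum_{l=1}^N\big(\xi_l\delta_{Z_l}+(1-\xi_l)P_0\big).$$

**The samples have nearly the same law.** To draw from $P_X$, choose a uniform label $l$. Output $Z_l$ with probability $\xi_l$, and a fresh draw from $P_0$ otherwise. Given the labels, the groups of observations with different labels are independent.

For $J\subset\{1,\dots,j\}$, let $P_J$ be the law of $j$ points in which those indexed by $J$ equal one common draw from $P_0$ and the others are independent draws. Then $P_J=P_0^{\otimes j}$ when $|J|\le1$. So a group of size $j$ has law
$$P_0^{\otimes j}+\sum_{|J|\ge2}\mathbb E\big[\xi^{|J|}(1-\xi)^{j-|J|}\big]\,(P_J-P_0^{\otimes j}).$$
This involves only the moments of orders $2,\dots,j$, so it is the same under both priors if $j\le m$. Some group has more than $m$ members with probability at most $n^{m+1}/N^m$. The total variation distance between the two laws of the data therefore tends to zero.

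**The statistic differs.** Write $P_X-P_Y=\frac1N\sum_l\xi_l\delta_{Z_l}-\bar\xi P_0$, where $\bar\xi$ is the average of the $\xi_l$. We have $P_\lambda\ge\frac\lambda2\bar P$ and $P_\lambda\ge(1-\lambda)P_0$. In the definition of $D_g$, replace $\mathtt R$ by $\mathtt R_1$ on the first part of this signed measure and by $\mathtt R_0$ on the second. This changes $D_g$ by at most
$$\frac4L\Big(\|\mathtt R-\mathtt R_1\|_{L^1(\bar P)}+\|\mathtt R-\mathtt R_0\|_{L^1(P_0)}\Big),$$
whose mean tends to zero by Lemma 4.

Each of $\mathtt R_0,\mathtt R_1$ acts coordinatewise through a function of $\mu$-mean zero. By (8), that function is bounded by $1/(6\varepsilon)$. For independent $X,X'\sim P_0$, the variable $\|\mathtt R_i(X)-\mathtt R_j(X')\|^2/L^2$ is thus an average of $d$ bounded independent terms. It converges in $L^2$ to $s_i^2+s_j^2$.

The diagonal terms of the double sum contribute $O(1/N)$, and $\bar\xi\to p_i$ under prior $i$. With $G(z)=g(\sqrt z)$, we conclude that under prior $i$,
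$$D_g\to p_i^2A\ \text{ in probability},\qquad A=G(2s_0^2)+G(2s_1^2)-2G(s_0^2+s_1^2).\tag{16}$$
Both $-\sqrt z$ and $e^{-z/2}$ are strictly convex, and $s_0\ne s_1$. Hence $A>0$.

It follows that under one of the priors, any estimator misses $D_g$ by at least $A|p_0^2-p_1^2|/3$ with probability at least $\frac12-o(1)$. This contradicts $\mathfrak S\to0$. ∎

The derivation of (16) also applies with $\xi_l\equiv1$, $\mu=\mu_\pm$, $\varepsilon'=\varepsilon/\tau$ and any $N$ with $\log N=I'+o(L^2)$. Then $s_0=1/12$ and $s_1=\tau/12$, which gives (7).
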